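# A One-Clause Proof of the Pruning Bound for Term Equivalent Symmetry Breaking

Claude

*Autonomous unpublished manuscript*

## Abstract

Interchangeable constants make the search space of a relational theory redundant. Kopp, Singla and Kautz reduce this redundancy with one lex-leader constraint for each adjacent pair of constants in each class $Z_i$ of interchangeable constants. Their main theorem says that these constraints keep a member of every orbit and remove $\Omega(\sum_i 2^{|Z_i|})$ truth assignments. We give a simpler proof. If some class has at least two members, then a single binary clause implied by the constraints removes a quarter of all assignments, and it remains only to count the ground atoms. The argument is the same for every ordering of the atoms and for predicates with repeated argument types. The constant is $1/4$ when the sum omits singleton classes, and $1/(4(r+1))$ when it includes them, where $r$ is the largest arity. We show that the first constant is optimal and that the second is optimal within a factor of two.

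## 1 Introduction

A *symmetry-breaking predicate* (SBP) is a constraint that discards truth assignments while keeping a representative of each orbit of a symmetry group [4]. Kopp, Singla and Kautz [6] apply SBPs to MAP inference in relational theories. They divide the constants into classes whose members are interchangeable in the evidence, and they break only the swaps of adjacent constants within a class. Their main result [6, Theorem 5.2] states that this composite predicate is sound and removes exponentially many assignments.

Soundness is the standard lex-leader argument, so the work lies in the count. The proof in [6] proceeds class by class. It locates the first predicate with an argument of the relevant type, extracts a chain of implications among its groundings, and counts the solutions of the chain. It must then handle predicates with several arguments of that type, and combine the counts from different classes.

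We show that none of these steps is needed. Suppose some class has at least two constants, take one swap $\theta$, and let $G$ be the first atom it moves. The SBP for $\theta$ implies the clause $G \Rightarrow \theta(G)$, which is false in a quarter of all assignments. There are at least as many ground atoms as constants in non-singleton classes, so this quarter is already large enough. Singleton classes, if included in the sum, cost a factor that depends on the arity, and no proof can avoid this.

After giving the background and related work, we state the count of atoms in Section 4 and the theorem in Section 5. Section 6 shows that the hypotheses are necessary. All proofs appear in full in the short supplement, and they use no result from [6] or elsewhere.

## 2 Background

**Relational Theories** As in [6], a *relational theory* is a triple $\mathcal T=(F,W,\mathcal E)$. Here $F$ is a set of typed first-order sentences without constants or function symbols, $W$ gives a positive weight to each predicate and each negated predicate, and the *evidence* $\mathcal E$ is a finite set of ground literals. Quantifiers range over the set $\mathcal D$ of constants occurring in $\mathcal E$. We write $r$ for the largest predicate arity and $G_1,\dots,G_n$ for the ground atoms, listed in any fixed order.

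A *model* is any truth assignment to these atoms, whether or not it satisfies the theory. The *search space* is the set of all $2^n$ models. A model that violates $F$ or $\mathcal E$ has weight $0$. The weight of any other model is the product of the weights of its true literals, where a literal takes the weight of its signed predicate. A *max model* is a model of greatest weight.

**Lex-Leader Predicates** A type-preserving permutation $\theta$ of $\mathcal D$ acts on atoms and on models by

$$\theta(P(C_1,\dots,C_k))=P(\theta(C_1),\dots,\theta(C_k)),\qquad \theta(M)(G)=M(\theta(G)).$$

We compare models lexicographically along $G_1,\dots,G_n$, with false before true. The lex-leader predicate of [4] is

$$SBP(\theta)=\bigwedge_{1\le p\le n}\Big[\Big(\bigwedge_{1\le q<p}\big(G_q\Leftrightarrow\theta(G_q)\big)\Big)\Rightarrow\big(G_p\Rightarrow\theta(G_p)\big)\Big].\tag{1}$$

Its $p$th conjunct fails in $M$ exactly when $M$ and $\theta(M)$ first differ at $G_p$ and $M(G_p)$ is true. Hence

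$$M\models SBP(\theta)\quad\text{if and only if}\quad M\le\theta(M).\tag{2}$$

## 3 Related Work

Our argument draws on work in both relational inference and propositional symmetry breaking. The composite predicate and the theorem are due to Kopp *et al.* [6]. The proof in their supplement is the only earlier proof of the general statement that we know. The soundness half goes back to Crawford *et al.* [4], and we repeat that argument unchanged. Aloul *et al.* [1] shorten SBPs by, among other things, dropping the variables that a symmetry fixes. The same simplification exposes our binary clause.

The closest precedent for our count comes from graph search. Codish and Janota [2, 3] describe the graphs excluded by a lex-leader constraint by *patterns*, one for each position at which the comparison can first fail. They observe that the leading pattern of a consecutive transposition fixes just two edge variables, and that four such patterns cover three quarters of all graphs on five or more vertices [3, Proposition 12]. The fact that one clause removes a quarter of the space is therefore known. Our contribution is to show that this fact, together with a count of atoms, proves the theorem of [6].

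Another line of work asks when adjacent swaps leave exactly one model per orbit. Shlyakhter [7] treats a relation with one interchangeable dimension. Devriendt *et al.* [5, Theorem 4.2] treat an interchangeable subdomain that acts on at most one argument position of each output symbol. These results give a stronger conclusion under restrictions that we do not impose.

## 4 Symmetries in Relational Theories

In this section, we recall the symmetries of [6] and show that they force a theory to have many atoms.

### 4.1 Term Equivalent Symmetries

**Definition 4.1.** Let $Z=\{Z_1,\dots,Z_{|Z|}\}$ be a partition of $\mathcal D$ into nonempty *classes*, each contained in one type. Let $\Theta^Z$ be the group of all permutations of $\mathcal D$ that map every class to itself. We call $Z$ a *term equivalent partition* if $\theta(\mathcal E)=\mathcal E$ for all $\theta\in\Theta^Z$. A class is *nontrivial* if it has at least two members.

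### 4.2 Counting Ground Atoms

Our counting uses only two facts about the set of atoms: it is closed under $\Theta^Z$, and every constant occurs in some atom. Both hold whether one takes all well-typed ground atoms or only those that occur in the grounded formulas and the evidence.

The classes can be permuted independently, so an atom that mentions several nontrivial classes has an orbit large enough to account for all of their constants. This gives the following lemma.

**Lemma 4.1.** If $Z$ is a term equivalent partition, then $n\ge\sum_{i:\,|Z_i|\ge2}|Z_i|$.

## 5 Breaking Term Equivalent Symmetries

In this section, we state the theorem and then record a second use of the same clause.

### 5.1 Pruning with One Clause

Order the constants of each class arbitrarily. Let $\theta^i_{j,j+1}$ exchange the $j$th and $(j+1)$st constants of $Z_i$ and fix all other constants. The composite predicate of [6] is

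$$CSBP(Z)=\bigwedge_{i=1}^{|Z|}\ \bigwedge_{j=1}^{|Z_i|-1}SBP(\theta^i_{j,j+1}).$$

A model is *preserved* if it satisfies $CSBP(Z)$, and *removed* otherwise. The following is Theorem 5.2 of [6], with the constants in its $\Omega$-bound made explicit.

**Theorem 5.1.** Let $Z$ be a term equivalent partition. For any orderings of the atoms and constants, $CSBP(Z)$ preserves at least one model in each orbit of $\Theta^Z$. If some class is nontrivial, the number $R$ of removed models satisfies

$$R\ \ge\ \frac{2^n}{4}\ \ge\ \frac14\sum_{i:\,|Z_i|\ge2}2^{|Z_i|}\tag{3}$$

and, with singleton classes included in the sum,

$$R\ \ge\ \frac{1}{4(r+1)}\sum_{i=1}^{|Z|}2^{|Z_i|}.\tag{4}$$

The statement in [6] leaves implicit both the need for a nontrivial class and the dependence on $r$ when singletons are counted. Section 6 shows that it is false without them. The consequence for MAP inference [6, Corollary 5.1] follows because weight is constant on orbits.

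**Corollary 5.1.** If $Z$ is a term equivalent partition, every max model of $\mathcal T\wedge CSBP(Z)$ is a max model of $\mathcal T$, and its two weights are equal.

### 5.2 Pruning with Many Clauses

Theorem 5.1 concerns the number of models removed. One may also ask what fraction is left. Applying the same clause to many swaps shows that, for bounded arity, this fraction is exponentially small in the number of swaps. This is not needed for the theorem.

**Proposition 5.1.** Let $Z$ be a term equivalent partition, and suppose the number $t=|\mathcal D|-|Z|$ of swaps is positive. For any orderings, $CSBP(Z)$ preserves at most a fraction $(3/4)^{t/(4r)}$ of the search space.

## 6 Examples

We use some small theories to test the constants and hypotheses, and to compare the two proofs.

**Singleton Classes:** If every class is a singleton, then $CSBP(Z)$ is empty and $R=0$. A nontrivial class is therefore necessary.

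Next, take one predicate $P$ of arity $r$. Its first argument has a type with two constants $A$ and $B$, and each other argument has its own one-element type. There are two ground atoms, and we let the evidence assert both. Take the classes to be $\{A,B\}$ and $r-1$ singletons. Then $CSBP(Z)$ is equivalent to one binary clause, so $R=1$, while

$$\sum_i2^{|Z_i|}=4+2(r-1)=2(r+1).$$

Thus (3) holds with equality, and the constant in (4) cannot be raised above $1/(2(r+1))$.

**Repeated Types:** Let the first predicate $P$ be binary over one class $\{C_1,C_2,C_3\}$, and let the evidence assert a unary predicate of all three constants. The proof in [6] proposes to use the first argument of $P$, which would give a chain

$$P(C_1,y)\Rightarrow P(C_2,y),\qquad P(C_2,y)\Rightarrow P(C_3,y)$$

for some fixed $y$. No such chain follows from $CSBP(Z)$. Consider the two models that satisfy the evidence and interpret $P$ as equality and as inequality. Both are fixed by $\Theta^Z$, so both are preserved. The first violates the chain for $y=C_1$ and $y=C_2$, and the second violates it for $y=C_3$. The chain argument thus needs a further modification in this case, while our proof applies unchanged.

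**Observed Atoms:** We follow [6] in counting all truth assignments. Suppose instead that the evidence is consistent and that we count only the models that agree with it. For such a model, $M$ and $\theta(M)$ agree on every observed atom, so (2) is decided on the set $U$ of unobserved atoms. This set is closed under $\Theta^Z$. If $U$ mentions a nontrivial class, the proof of (3) applies with $n=|U|$ and with the sum taken over the nontrivial classes that $U$ mentions. Some such restriction is necessary, since a fully observed theory leaves only one model.

## 7 Conclusion and Future Work

We have derived the pruning theorem of [6], for partitions with a nontrivial class, from one binary clause and a count of ground atoms. The proof also shows that the stated bound is met by a single swap. The benefit of using all the swaps is better measured by the fraction of models left, as in Proposition 5.1. We have not optimized that estimate, and finding its best exponent for each arity remains for future work.

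# Supplemental Material

We use twice the fact that a nonempty list of integers, each at least $2$, has product at least its sum. This follows by induction from $ab\ge2\max(a,b)\ge a+b$.

## 4.2 Counting Ground Atoms

*Proof of Lemma 4.1.* Divide the atoms into orbits under $\Theta^Z$. All atoms in one orbit mention the same classes. Suppose the nontrivial ones are $Z_i$ for $i\in I$, with $I\ne\emptyset$. In one atom of the orbit, mark for each $i\in I$ an argument position that holds a constant of $Z_i$. Since $\Theta^Z$ permutes the classes independently, every choice of one constant from each of these classes appears at the marked positions of some atom in the orbit. The orbit therefore has at least $\prod_{i\in I}|Z_i|\ge\sum_{i\in I}|Z_i|$ atoms. Every nontrivial class is mentioned in some orbit, so summing over the orbits proves the lemma. $\square$

## 5.1 Pruning with One Clause

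*Proof of Theorem 5.1.* The least model $M$ in an orbit satisfies $M\le\theta(M)$ for every $\theta\in\Theta^Z$. By (2), it is preserved.

Now suppose some class is nontrivial, and let $\theta$ be any swap in $CSBP(Z)$. It moves some atom, because every constant occurs in an atom. Let $G_p$ be the first atom it moves. The premise of the $p$th conjunct of (1) is then a tautology, so $CSBP(Z)$ implies

$$G_p\Rightarrow\theta(G_p).\tag{5}$$

These two atoms are distinct, so exactly a quarter of all models violate (5). By Lemma 4.1,

$$4R\ \ge\ 2^n\ \ge\prod_{i:\,|Z_i|\ge2}2^{|Z_i|}\ \ge\sum_{i:\,|Z_i|\ge2}2^{|Z_i|},$$

which is (3). Finally, the $n$ atoms mention at most $rn$ constants, so the singleton classes add at most $2rn\le r2^n\le4rR$ to the sum. This gives (4). $\square$

*Proof of Corollary 5.1.* For $\theta\in\Theta^Z$, the models $M$ and $\theta(M)$ differ by a type-preserving renaming of the constants. Such a renaming preserves the truth of constant-free sentences and the number of true and false groundings of each predicate. It also preserves satisfaction of the evidence, since $\theta(\mathcal E)=\mathcal E$. Hence weight is constant on orbits.

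Adding $CSBP(Z)$ leaves the weights of preserved models unchanged and sets the other weights to $0$. Every orbit has a preserved model, so the maximum weight is unchanged. If it is positive, each max model of $\mathcal T\wedge CSBP(Z)$ is preserved and attains it in both theories. If it is zero, all weights in both theories are zero. $\square$

## 5.2 Pruning with Many Clauses

*Proof of Proposition 5.1.* Each of the $t$ swaps supplies a clause (5) on two atoms that it moves. An atom mentions at most $r$ constants, and each constant is moved by at most two swaps. So an atom occurs in at most $2r$ of these clauses, counted with multiplicity.

Repeatedly select a clause and discard all clauses that share an atom with it. Each step uses up at most $4r$ clauses, including the selected one, so we select at least $t/(4r)$ clauses on pairwise disjoint atoms. A uniformly random model satisfies them independently, each with probability $3/4$, and a preserved model satisfies them all. $\square$
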